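\documentclass{article}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[margin=1.2in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem*{claim}{Claim}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\PV}{\mathrm{PV}}
\newcommand{\PVh}{\widehat{\mathrm{PV}}}
\newcommand{\Vh}{\widehat{V}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}

\title{Convergence of the Perturbed Variation:\\ A Correction with a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the main theorem of Harel and Mannor on the perturbed variation, a similarity score between distributions that is estimated by matching sample points within a radius $\epsilon$. The theorem asserts a distribution-free error of order $N^{-1/2}$. We show that it is false, so it has no proof at its stated strength. In the plane, the score can be $0$ while its estimate is almost surely $1$ at every sample size, and no other estimator satisfies the bound either. We then prove a corrected theorem. It has the same error formula, uses equally many points from each sample, and allows a slack in the radius on one side. Its proof takes half a page and quotes only McDiarmid's inequality. On the line we remove the slack at the cost of a constant factor, and show that some such factor is necessary. We also repair the associated similarity tests.
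\end{abstract}

\section{Introduction}

Two data sets often need to be compared up to small displacements of their points. Harel and Mannor \cite{HM} proposed the Perturbed Variation (PV) for this purpose. It is the mass that remains unmatched when points may move a distance $\epsilon$ for free. Its statistical use depends on one question: how close is the PV of two samples to the PV of the distributions behind them?

The main theorem of \cite{HM} answers with a bound that depends only on the sample size, the confidence level, and the number of $\epsilon$-cells covering the support. The argument given for it uses two nested grids, a relaxed linear program, a theorem of alternatives and a multinomial tail bound.

Our aim was a simpler proof of that theorem, but the statement is false. The main obstruction is that the PV tolerates a displacement of $\epsilon$ and nothing more. If the distributions already use up this tolerance, none is left for sampling noise. Reserving a part of the radius for the noise gives a true theorem with a very short proof: send each point of the first sample along a coupling of the two distributions, and then on to a point of the second sample in the cell where it lands.

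\section{The Perturbed Variation}

Throughout, $P$ and $Q$ are Borel distributions with bounded support in $\mathbb{R}^d$, the norm is $\|\cdot\|=\|\cdot\|_\infty$, and logarithms are natural.

\begin{definition}[\cite{HM}]
For $r\ge0$, the perturbed variation at radius $r$ is
\[
V(r)=\PV(P,Q,r)=\inf_{\pi}\ \pi\{(x,y):\|x-y\|>r\},
\]
where $\pi$ ranges over the couplings of $P$ and $Q$.
\end{definition}

The function $V$ is nonincreasing, and $V(0)$ is the total variation distance.

A \emph{$\nu$-cover} is a finite family of disjoint Borel sets, called cells, that have diameter at most $\nu$ and together contain both supports. We write $\mathcal N(\nu)$ for its cardinality. The cover used in \cite{HM} is the grid of $(1/\epsilon)^d$ cubes in $[0,1]^d$.

\subsection{Estimation from Samples}

Let $S_1=(x_1,\dots,x_n)$ and $S_2=(y_1,\dots,y_m)$ be independent i.i.d.\ samples from $P$ and $Q$, and let $N=\min(n,m)$. Call $x_i$ and $y_j$ \emph{neighbors} if $\|x_i-y_j\|\le\epsilon$. If a maximum matching between neighbors has $M$ edges, the estimate of \cite[Algorithm 1]{HM} is
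\[
\PVh(S_1,S_2,\epsilon)=\frac12\Big(\frac{n-M}{n}+\frac{m-M}{m}\Big).
\]
We write $\Vh(\epsilon)$ for this estimate computed on the first $N$ points of each sample, so that $\Vh=\PVh$ when $n=m$. Every matching of these points extends to a permutation $\sigma$ of $\{1,\dots,N\}$, and therefore
\begin{equation}\label{perm}
\Vh(\epsilon)=\min_\sigma\ \frac1N\,\#\{i:\|x_i-y_{\sigma(i)}\|>\epsilon\}.
\end{equation}

\section{Related Work}

The closest work is \cite{HM} itself. We know of no earlier counterexample to its main theorem, and of no other argument for it. All our references are to the arXiv version. We have not examined the text of the later journal version \cite{HMj}.

A second group of works studies empirical measures in transport distances, and our tools come from there. Matching inside the cells of a partition and bounding the surplus by Cauchy--Schwarz goes back at least to Dudley \cite{Dudley}; see \cite{WB,RSZ} for later uses. Sampling from a population coupling and matching first coordinates of one sample to second coordinates of another is a sample form of the gluing lemma. Kato and Wang \cite{KW} use it for Wasserstein costs. The upward bias of an empirical transport cost is a standard consequence of convexity, and McDiarmid's inequality is already applied to $\PVh$ in \cite[Theorem 5]{HM}. We claim no novelty for these tools. Our contribution is the disproof, the corrected statements, and the observation that these tools suffice for the main one.

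Lastly, the same transport cost determines the optimal adversarial risk in binary classification \cite{BCM,PJ}. Kim and Kwon \cite{KK} show, with a deterministic sequence of point masses in three classes, that adversarial risk is not weakly continuous. Example~\ref{ex2} below exhibits such a failure along i.i.d.\ samples. Comparing two different radii is the idea behind robust learning with tolerance \cite{APU}.

\section{Analysis}

For $K\ge2$ and $\delta\in(0,1)$, put
\[
\eta(K)=\sqrt{\frac{2\big(\log(2(2^K-2))+\log(1/\delta)\big)}{N}} .
\]
We first refute the original bound and then state what holds in its place. The theorems are proved in the supplementary material.

\subsection{Failure of the Original Bound}

\begin{claim}[{\cite[Theorem 3]{HM}}]
With probability at least $1-\delta$,
\[
\big|\PVh(S_1,S_2,\epsilon)-\PV(P,Q,\epsilon)\big|\le\eta(\mathcal N(\epsilon)).
\]
\end{claim}

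The right side is $O(N^{-1/2})$ for fixed $\delta$. Each example below therefore refutes the Claim, whatever finite value is assigned to $\mathcal N(\epsilon)$.

\begin{example}[Unequal sample sizes]\label{ex1}
Let $P=Q$ and $m=2n$. Then $\PV=0$, but $M\le n$ forces $\PVh\ge1/4$.
\end{example}

This is only a matter of normalization, and passing to $\Vh$ removes it. The next example applies also when $n=m$.

\begin{example}[Parallel segments]\label{ex2}
Let $d\ge2$, $\epsilon\in(0,1)$ and $a=\min(\epsilon,1-\epsilon)$. For $t\in[0,1]$ define the points of $[0,1]^d$
\[
f(t)=(at,\,a-at,\,0,\dots,0),\qquad g(t)=f(t)+(\epsilon,\epsilon,0,\dots,0).
\]
Let $P$ and $Q$ be the laws of $f(U)$ and $g(U)$, where $U$ is uniform on $[0,1]$. We have
\begin{equation}\label{seg}
\|g(s)-f(t)\|=\max\big(|\epsilon+a(s-t)|,\,|\epsilon-a(s-t)|\big)=\epsilon+a|s-t| .
\end{equation}
The coupling $(f(U),g(U))$ shows that $\PV(P,Q,\epsilon)=0$. Independent sample points almost surely have distinct parameters, so by \eqref{seg} there are no neighbors. Thus $\PVh(S_1,S_2,\epsilon)=1$ almost surely, for all $n$ and $m$.
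\end{example}

Assuming bounded densities does not save the Claim.

\begin{example}[Uniform squares]
Let $\epsilon=\frac12$, and let $P$ and $Q$ be uniform on $[0,\frac12]^2$ and $[\frac12,1]^2$. Translation shows that $\PV=0$. The points $x,y$ are neighbors exactly when $x\ge y-(\frac12,\frac12)$ in both coordinates. For $n=m=N$ this is the upward matching problem for two uniform samples in a square. With probability tending to one, the number of unmatched points has order $N^{1/2}(\log N)^{3/4}$ \cite{Shor,RT}. Hence $\sqrt N\,\PVh\to\infty$ in probability.
\end{example}

Appendix~\ref{gap} locates the error in the argument of \cite{HM}.

\subsection{The Corrected Bound}

The following is our main result.

\begin{theorem}\label{main}
Let $0<\nu\le\epsilon$ and $K=\mathcal N(\nu)$. Then
\begin{equation}\label{mean}
V(\epsilon)\ \le\ \E\Vh(\epsilon)\ \le\ V(\epsilon-\nu)+\sqrt{\frac{K-1}{2N}} .
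\end{equation}
If $K\ge2$, then for any $\delta\in(0,1)$, with probability at least $1-\delta$,
\begin{equation}\label{tail}
V(\epsilon)-\eta(K)\ \le\ \Vh(\epsilon)\ \le\ V(\epsilon-\nu)+\eta(K).
\end{equation}
\end{theorem}

Take $n=m$ and $\nu=\epsilon$. Then \eqref{tail} gives the lower half of the Claim exactly as stated, for all $P$ and $Q$. It gives the whole Claim when $V(0)=V(\epsilon)$, and in particular when $P=Q$. Letting $N\to\infty$ and then $\nu\to0$ shows that $\Vh(\epsilon)\to V(\epsilon)$ in probability whenever $V$ is left-continuous at $\epsilon$. As $V$ is monotone, this excludes at most countably many radii.

The cells must be counted at the scale $\nu$ of the slack. To see this, let $P$ be uniform on the points $(2\nu k,-2\nu k)$, $k=1,\dots,K$, and let $Q$ be its translate by $(\epsilon-\nu,\epsilon-\nu)$. Then $V(\epsilon-\nu)=0$, and as in \eqref{seg} only atoms with the same index are neighbors. So $\Vh(\epsilon)$ is the total variation distance between two independent empirical measures of the uniform law on $K$ points. By the central limit theorem its mean is asymptotic to $\sqrt{(K-1)/(\pi N)}$. This matches the order of \eqref{mean}, although two cells of diameter $\epsilon$ cover both supports once $2\nu K\le\epsilon$.

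One might hope to remove the slack by choosing a better estimator. For $d\ge2$ this is impossible at any rate of convergence.

\begin{theorem}\label{none}
Let $d\ge2$ and $\epsilon\in(0,1)$. For any $n,m$ and any measurable estimator $T(S_1,S_2)$, there are $P,Q$ on $[0,1]^d$ with
\[
\P\big(|T-\PV(P,Q,\epsilon)|\ge1/2\big)\ge1/3 .
\]
\end{theorem}

On the line, the Claim has the right order but the wrong constant.

\begin{theorem}\label{line}
Let $d=1$ and $K=\mathcal N(\epsilon)\ge2$.
\begin{enumerate}
\item[(a)] We have $0\le\E\Vh(\epsilon)-V(\epsilon)\le2\sqrt{K/N}$, and $|\Vh(\epsilon)-V(\epsilon)|\le\frac52\eta(K)$ with probability at least $1-\delta$.
\item[(b)] For every sufficiently large $K$ and $\epsilon=1/K$, the Claim fails for some $P,Q$ on $[0,1]$, some $n=m$ and some $\delta$.
\end{enumerate}
\end{theorem}

\section{Statistical Inference}

Procedure 1 of \cite{HM} rejects the hypothesis $V(\epsilon)\le\theta$, where $0\le\theta<1$, when $\PVh>\theta+\eta$. In Example~\ref{ex2} it rejects a true hypothesis with probability one for all large $N$. It can be repaired by computing the statistic at a larger radius. The test with the opposite null hypothesis needs no change of radius, and its threshold can be made free of the dimension.

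\begin{corollary}
Let $\alpha\in(0,1)$, $\nu>0$, $K=\mathcal N(\nu)$ and $t=\sqrt{\log(1/\alpha)/N}$. Both of the following tests have Type 1 error at most $\alpha$.
\begin{enumerate}
\item Reject $V(\epsilon)\le\theta$ if $\Vh(\epsilon+\nu)>\theta+\sqrt{(K-1)/(2N)}+t$.
\item Reject $V(\epsilon)\ge\theta$ if $\Vh(\epsilon)<\theta-t$.
\end{enumerate}
As $N\to\infty$, the power of the first test tends to one if $V(\epsilon+\nu)>\theta$. The power of the second tends to one if $V(r)<\theta$ for some $r<\epsilon$.
\end{corollary}

Each assertion follows by combining \eqref{mean}, at the radius of the statistic, with the concentration bound \eqref{mcd} below.

\section{Discussion}

The convergence bound of \cite{HM} fails in every dimension, even for equal sample sizes. Its two halves behave differently. The estimate $\Vh$ falls below the PV by at most order $N^{-1/2}$, whatever the dimension. Bounding it from above requires spare radius, one-dimensional data, or an assumption on the distributions. With spare radius, a single explicit matching replaces the nested grids and linear programs of the original argument. We have not determined the best constant on the line.

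\appendix
\section{Supplementary Material}

\subsection{Proof of Theorem \ref{main}}

We use McDiarmid's inequality \cite{McD}: if a function of $k$ independent variables changes by at most $c$ when one variable is changed, then each of its two tails at distance $t$ from the mean has probability at most $e^{-2t^2/(kc^2)}$.

\begin{proof}
\emph{A matching gives a coupling.} Let $\sigma$ be the lexicographically first minimizer in \eqref{perm}, and let $I$ be a uniform index independent of the samples. Given the samples, both $I$ and $\sigma(I)$ are uniform. Hence $(x_I,y_{\sigma(I)})$ is a coupling of $P$ and $Q$, and
\[
V(\epsilon)\le\P\big(\|x_I-y_{\sigma(I)}\|>\epsilon\big)=\E\Vh(\epsilon).
\]

\emph{A coupling gives a matching.} Fix a coupling $\pi$. Generate the $x_i$ as the first coordinates of i.i.d.\ pairs $(x_i,z_i)\sim\pi$, $i\le N$, independent of $y_1,\dots,y_N$. Suppose that the $k$th cell has $Q$-mass $q_k$ and contains $a_k$ of the $z_i$ and $b_k$ of the $y_j$. Pairing points inside each cell gives a permutation $\sigma$ such that $z_i$ and $y_{\sigma(i)}$ share a cell for all but $\frac12\sum_k|a_k-b_k|$ indices. If they share a cell and $\|x_i-z_i\|\le\epsilon-\nu$, then $x_i$ and $y_{\sigma(i)}$ are neighbors. So
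\[
N\Vh(\epsilon)\le\#\{i:\|x_i-z_i\|>\epsilon-\nu\}+\frac12\sum_k|a_k-b_k| .
\]
The counts $a_k$ and $b_k$ are independent $\mathrm{Bin}(N,q_k)$ variables. By Cauchy--Schwarz,
\[
\sum_k\E|a_k-b_k|\le\sum_k\sqrt{2Nq_k(1-q_k)}\le\sqrt{2N(K-1)} .
\]
Taking expectations and then the infimum over $\pi$ completes the proof of \eqref{mean}.

\emph{Concentration.} Changing one of the $2N$ points changes \eqref{perm} by at most $1/N$. Thus, for either sign,
\begin{equation}\label{mcd}
\P\big(\pm(\Vh(\epsilon)-\E\Vh(\epsilon))\ge t\big)\le e^{-Nt^2}.
\end{equation}
Take $t=\sqrt{\log(2/\delta)/N}$. Since $2^K-2\ge2^{K-1}$ and $2\log2>1$,
\[
\Big(\sqrt{\tfrac{K-1}{2N}}+t\Big)^2\le\frac{K-1+2\log(2/\delta)}{N}\le\eta(K)^2 .
\]
Hence \eqref{mean} and \eqref{mcd} imply \eqref{tail}.
\end{proof}

\begin{remark}
The proof works in any separable metric space with the same constants. The cells need only cover one of the two supports.
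\end{remark}

\begin{remark}
No data need be discarded when $n\ne m$. The theorem also holds for $\PV(P_n,Q_m,\epsilon)$, where $P_n$ and $Q_m$ are the empirical measures. In the first step, draw the pair of indices from an optimal transport matrix. For the second, average the optimal permutations over all pairs of subsamples of size $N$. This couples $P_n$ with $Q_m$, so $\E\,\PV(P_n,Q_m,\epsilon)\le\E\Vh(\epsilon)$. In the third, $kc^2$ is replaced by the sum of the squared differences, which is $1/n+1/m\le2/N$.
\end{remark}

\subsection{Proof of Theorem \ref{none}}

By \eqref{seg}, the PV between distributions on the two segments is the total variation distance between the laws of their parameters. We apply the standard birthday argument against estimating that distance.

\begin{proof}
Take $P,Q,f$ from Example~\ref{ex2}, so that $\PV(P,Q,\epsilon)=0$. If $\P(T\ge1/2)\ge1/3$ for this pair, we are done. Otherwise $\P(T<1/2)>2/3$.

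Draw $u=(u_1,\dots,u_{n^2})$ with i.i.d.\ uniform entries in $[0,1]$, and let $P_u$ be uniform on the points $f(u_l)$. By \eqref{seg}, the set of points within $\epsilon$ of an atom of $P_u$ has $Q$-measure zero. So $\PV(P_u,Q,\epsilon)=1$ for every $u$.

A sample from $P_u$ is obtained by choosing $n$ independent uniform indices. They are distinct with probability at least $1-\binom n2/n^2\ge1/2$. Conditionally on this event, and averaged over $u$, the sample is i.i.d.\ from $P$. Hence the probability of $T<1/2$ under $(P_u,Q)$ exceeds $\frac12\cdot\frac23$ on average over $u$, and therefore for some $u$.
\end{proof}

\subsection{Proof of Theorem \ref{line}}

Part (a) uses the ballot theorem \cite{Feller}: if $k$ signs with sum $s$ are put in uniformly random order, then all $k$ partial sums are positive with probability $s^+/k$, where $s^+=\max(s,0)$. The resulting expression for the expected maximum of a walk is Kac's classical formula.

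\begin{proof}[Proof of (a)]
The lower bound on the mean is in \eqref{mean}. For the upper bound, fix a coupling $\pi$ and draw $2N$ i.i.d.\ pairs $(X,Y)\sim\pi$. Independently, mark a uniformly chosen half of them $+$ and the rest $-$. The $X$'s of the $+$ pairs and the $Y$'s of the $-$ pairs are independent samples from $P$ and $Q$.

Discard the pairs with $|X-Y|>\epsilon$. Split the others into at most $2K$ classes, according to the cell of $Y$ and whether $X\ge Y$. Order a class by decreasing $Y$ if $X\ge Y$, and by increasing $Y$ otherwise, breaking ties by index. If $(X',Y')$ precedes $(X,Y)$ in a class, then $X$ and $Y'$ both lie in $[Y,Y+\epsilon]$ or both lie in $[Y-\epsilon,Y]$. They are therefore neighbors.

Scan each class in order, matching each $+$ to an earlier unused $-$ whenever there is one. Condition on the pairs, and let $s_k$ be the sum of the first $k$ signs in a class of size $L$, with $s_0=0$. By induction, $\max_{j\le k}s_j-s_k$ minus signs are unused after $k$ steps. So position $k$ holds an unmatched $+$ exactly when $s_k>\max_{j<k}s_j$. By the ballot theorem, applied to the first $k$ signs in reverse order, this has probability $\E s_k^+/k$. The sum $s_k$ is symmetric and distinct signs are negatively correlated, so $\E s_k^+\le\sqrt k/2$. The expected number of unmatched $+$ signs in the class is thus at most $\sum_{k\le L}1/(2\sqrt k)\le\sqrt L$.

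Summing over the classes gives at most $\sqrt{2K\cdot2N}$, by Cauchy--Schwarz. The expected number of discarded $+$ pairs is $N\pi(|X-Y|>\epsilon)$. Dividing by $N$ and taking the infimum over $\pi$ proves the bound on the mean.

Finally, $N\eta(K)^2\ge2K\log2$ gives $2\sqrt{K/N}\le1.7\,\eta(K)$, and $N\eta(K)^2\ge2\log(2/\delta)$ gives $\sqrt{\log(2/\delta)/N}\le0.8\,\eta(K)$. Now apply \eqref{mcd}.
\end{proof}

Part (b) uses two classical facts. The first is Donsker's theorem \cite{Bill}: if $F_N$ and $F'_N$ are the empirical distribution functions of two independent uniform samples of size $N$ on $[0,1]$, then $\sqrt{N/2}\,(F_N-F_N')$ converges in law to the bridge $W(t)=B(t)-tB(1)$, where $B$ is a standard Brownian motion. The second is the reflection principle \cite{KS}: the variables $R=2\max_{[0,1]}B-B(1)$ and $\Delta=B(1)$ have joint density $r\varphi(r)$ on $\{(r,b):|b|\le r\}$, where $\varphi$ is the standard normal density.

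\begin{proof}[Proof of (b)]
Let $G=K-1$, $w=1/G-\epsilon>0$ and $I_j=[(j-1)/G,\,j/G]$ for $j=1,\dots,G$. Call the grid point $j/G$ even or odd according to $j$. For $u=(j-1+s)/G$ with $0<s<1$, let $f(u)$ and $g(u)$ be the points of $I_j$ at distances $ws$ and $\epsilon+ws$ from its even endpoint. Let $P$ and $Q$ be the laws of $f(U)$ and $g(U)$ for uniform $U$. Then $V(\epsilon)=0$.

Each $f(u)$ is farther than $\epsilon$ from all odd grid points, and each $g(u')$ is farther than $\epsilon$ from all even ones. So they can be neighbors only if $u$ and $u'$ lie in the same $I_j$, and then only if $u'\le u$. In particular, points of $S_1$ with parameter in an initial segment of $I_j$ can be matched only to points of $S_2$ with parameter in that segment. Let $F_N,F'_N$ be the empirical distribution functions of the parameters. Then
\[
\Vh(\epsilon)\ge H(F_N-F'_N),\qquad\text{where}\quad H(h)=\sum_{j=1}^G\ \sup_{t\in I_j}\Big(h(t)-h\big(\tfrac{j-1}{G}\big)\Big).
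\]

Suppose the Claim holds for this pair, for all $n=m$ and all $\delta$. Then $\P(\sqrt{N/2}\,\Vh(\epsilon)>v)\le2^{K+1}e^{-v^2}$ for every $v>0$. The functional $H$ is positively homogeneous and Lipschitz in the supremum norm, so Donsker's theorem gives $\P(H(W)>v)\le2^{K+1}e^{-v^2}$. Integrating this tail with $\lambda=2\sqrt G$ yields
\begin{equation}\label{up}
\E e^{\lambda H(W)}\le1+2^{K+1}\lambda\sqrt\pi\,e^{\lambda^2/4}=O\big(\sqrt G\,(2e)^G\big).
\end{equation}

For a lower bound, rescale the increments of $B$ on each $I_j$ to a standard Brownian motion on $[0,1]$. This gives i.i.d.\ copies $(R_j,\Delta_j)$ of $(R,\Delta)$. With $D=\sum_j\Delta_j=\sqrt G\,B(1)$, we have $\lambda H(B)=\sum_jR_j+D$. Since $H(W)\ge H(B)-|B(1)|$,
\[
\lambda H(W)\ge\sum_jR_j-3|D| .
\]
Let $\rho=\E e^R$, and reweight the law of each pair by $e^{R_j}/\rho$. Under the new law the $\Delta_j$ are still i.i.d.\ and symmetric, with a finite variance $\tau^2$ that does not depend on $G$. Jensen's inequality under this law gives
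\begin{equation}\label{low}
\E e^{\lambda H(W)}\ge\rho^G e^{-3\tau\sqrt G}.
\end{equation}
Moreover, keeping only $z\ge0$ in the second integral below,
\[
\rho=2\int_0^\infty r^2e^r\varphi(r)\,dr=2\sqrt e\int_{-1}^\infty(z+1)^2\varphi(z)\,dz\ge2\sqrt e\,\big(1+\sqrt{2/\pi}\big)>2e .
\]
Hence \eqref{up} and \eqref{low} contradict each other for all large $G$.
\end{proof}

\subsection{The Gap in the Original Argument}\label{gap}

Lemma 15 of \cite{HM} bounds the change in the PV of distributions on a fine grid by the $L_1$ change of their histograms on the coarse $\epsilon$-grid. This fails already on the line. Take two adjacent $\epsilon$-cells, each split into $T\ge2$ equal bins, and keep the second distribution on the last bin of the second cell. If the first distribution is divided equally between the first and last bins of the first cell, the PV is $1/2$. If it lies wholly on the last bin of the first cell, the PV is $0$. The coarse histograms are the same in both cases.

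The faulty step is the feasibility argument in the proof of that lemma. It uses an inequality of the form $u^{\top}v\ge(\min_\ell u_\ell)\,\mathbf 1^{\top}v$, which is valid for $v\ge0$, on a vector $v$ with entries of both signs. Separately, the final limit $T\to\infty$ in \cite{HM} presumes that the PV is continuous in the radius. In Example~\ref{ex2} it jumps from $1$ to $0$ at $\epsilon$.

\end{document}
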